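# The Limits of Domain Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the split of two unpaired domains into a shared part and independent specific parts, studied by Benaim, Khaitov, Galanti and Wolf, extends to $k$ domains. We consider finite domains for which this split exists and is identifiable in every subfamily, and characterize the possible entropies of the intersections. In particular, every nonnegative function that strictly decreases as domains are added occurs. A representation with one code per region of the Venn diagram, from which all intersections can be read, may need arbitrarily close to $\binom{k-1}{\lfloor (k-1)/2\rfloor}$ times the entropy of an image. This factor always suffices. It equals $1$ for two domains and has order $2^k/\sqrt k$. When no two images of a domain are equally likely, independent region codes exist if and only if they exist for every three domains. Finally, on a second class of examples, with independence imposed as a constraint, the negative results persist approximately under a fixed positive tolerance in all constraints.

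## 1. Introduction

An unsupervised translation method sees each domain through its own samples and is never told which images correspond. What two domains share must therefore be defined from their distributions. Benaim, Khaitov, Galanti and Wolf [1] define the *intersection* as the code of largest entropy that has the same distribution in both. They assume that each image consists of this code and an independent specific part, and analyze when reconstruction and adversarial losses recover the two parts.

Their paper ends by proposing a domain arithmetic, in which any number of domains are combined through intersections, differences and unions. The natural extension of their model has an encoder for each region of the Venn diagram, and intersects domains by setting the other codes to zero. One might expect this to work whenever every subfamily, taken alone, has an intersection of the kind they assume.

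This fails already for three domains. Toss a fair coin until it lands heads, let $u$ be the number of tails, and consider the distributions of

$$a_1=u \bmod (11\cdot 13),\qquad a_2=u \bmod (11\cdot 17),\qquad a_3=u \bmod (13\cdot 17). \tag{1}$$

Each domain has less than $2$ bits of entropy. Each pair follows the model of [1] exactly, with an identifiable intersection of more than $1.99$ bits. Nevertheless, the three domains share nothing.

We determine the full extent of this phenomenon for finite domains in which every subfamily has an identifiable intersection.

- The entropies of the intersections obey only monotonicity and one forced rule about ties (Thm. 1).
- The worst-case ratio between the total rate of the region codes and the entropy of an image is exactly $\binom{k-1}{\lfloor (k-1)/2\rfloor}$ (Thm. 2). Independent codes are therefore guaranteed only for $k\le 2$.
- If the images of each domain have distinct probabilities, every obstruction to independent region codes appears on three domains (Thm. 3).

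Thm. 4 gives a version of the negative results that does not require the losses to vanish. It uses different examples, and requires each shared code to be nearly independent of its specific part.

### 1.1. Previous Work

The model of [1] generalizes that of Press et al. [2], in which only one domain has a specific part. Later identifiability results for unpaired domains, such as [3, 4], allow many domains, with one content variable common to all of them.

**Arithmetic of latent variables.** For paired views, Yao et al. [5] identify the content of every subset of views, and give rules for intersections, complements and unions. Zheng et al. [6] prove related set-theoretic guarantees, and Rizou et al. [7] associate a latent representation with every subset of modalities. In these works, the regions of the diagram are part of the model. We ask whether independent regions must exist once all the intersections do, and what it costs when they do not. We know of no earlier answer to either question for unpaired domains.

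**Common information.** The paired counterpart of the intersection is the common part of Gács and Körner [8]. Measures of shared information for jointly distributed variables are known to violate set-theoretic rules [9, 10, 11]. The standard examples, built from uniform bits and their parities, depend on the pairing. Without it, uniform domains simply intersect according to the greatest common divisor of their sizes. Our examples use only the marginal distributions, and every shared part has an independent complement. Thm. 1 is similar in spirit to the theorem that every finite lattice embeds in a finite partition lattice [12], which involves neither entropy nor independence.

**Tools.** The non-unique factorization of $1+x+\dots+x^{d-1}$ into polynomials with nonnegative coefficients is classical [13, 14], as is the independence of the digits of a geometric variable. Harding [15] proved that pairwise compatible product decompositions of one structure are jointly compatible. The proof of Thm. 3 includes an elementary instance of this principle, and then glues the decompositions of different domains. We also use chain decompositions [16] and the information-spectrum method [17].

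## 2. Problem Setup

We consider $k\ge 2$ domains $A_i=(\mathcal X_i,\mathbb P_i)$, with samples $a_i\sim\mathbb P_i$. The sets $\mathcal X_i$ are finite and disjoint, and every image has positive probability. A shared encoder can thus be chosen freely on each domain. The letters $J,K,L,F$ denote nonempty subsets of $[k]=\{1,\dots,k\}$. Logarithms are in base $2$.

An encoder $E$ is *matched on $J$* if the variables $E(a_i)$, $i\in J$, have the same distribution. This is the constraint that the adversarial loss enforces. A function $e(a)$ is a *factor* of $a$ if there is a function $s(a)$, independent of $e(a)$, such that the two together determine $a$. We call $s(a)$ a *complement*.

**Definition 1 (Identifiable intersection).** An encoder $e_J$, matched on $J$, is an *identifiable intersection* of $J$ if:

1. $e_J(a_i)$ is a factor of $a_i$ for every $i\in J$.
2. For every encoder $E$ matched on $J$, there is a function $\phi$ such that $E=\phi\circ e_J$ on all domains of $J$.

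A family is *well-posed* if every $J$ has an identifiable intersection. Its *profile* is $h(J):=H(e_J(a_i))$, where $i\in J$. In particular, $h(\{i\})=H(a_i)$. A family is *tie-free* if no two images of the same domain have the same probability.

The first condition is the generative model of [1]. The second implies that $e_J$ has the largest entropy among matched encoders, so it is an intersection in the sense of [1].

Every pair in a well-posed family also satisfies the conclusions of the formal theorem in [1]. Let $e^c,e^s$ be the true parts of $a$. Suppose that $E^c$ is matched, that $(E^c,E^s)$ determines $a$, and that $H(E^s)\le H(e^s)+\epsilon$. Then $E^c$ is a function of $e^c$. Since $H(a)=H(e^c)+H(e^s)$, it follows that $I(E^c;E^s)\le\epsilon$ and $H(E^c)\ge H(e^c)-\epsilon$.

In [1], the claim that $E^c$ is a function of $e^c$ is derived from maximal entropy. We assume it, because that derivation does not hold in general. Let the content $c$ and the specific part $s$ of the first domain be uniform bits, and let the specific part of the second be uniform on three values. The probabilities of a matched code lie in $\frac14\mathbb Z\cap\frac16\mathbb Z=\frac12\mathbb Z$, so $c$ has maximal entropy. However, encoding the first domain by $E^c=c\oplus s$ and $E^s=s$, and the second by its true parts, meets all the constraints with $\epsilon=0$. The added assumption strengthens our counterexamples, and is used in our positive results.

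Next, we extend the architecture to $k$ domains.

**Definition 2 (Region code).** A *region code* has an encoder $E_J$ for every $J$, which is zero on the domains outside $J$. We write $E_{\uparrow J}:=(E_K)_{K\supseteq J}$. For a well-posed family, the code is *complete* if every $E_{\uparrow J}$ is matched on $J$ and has entropy $h(J)$. Its *rate* on domain $i$ is

$$R_i:=\sum_{J\ni i}H(E_J(a_i)).$$

Completeness says that $E_{\uparrow J}$ is a relabeling of $e_J$. For $J=\{i\}$, this is exact reconstruction. Hence, $R_i-H(a_i)$ is the total correlation of the codes of $a_i$, and it vanishes exactly when they are independent. A complete code with $R_i=H(a_i)$ for all $i$ is called a *Venn diagram*. For $k=2$, the three encoders are $E^c,E^s_A,E^s_B$ of [1].

## 3. Method

The construction has two ingredients. Residues of a geometric variable provide many different factors, each holding almost all of its entropy. A generic choice of the parameters then excludes unintended matched encoders.

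### 3.1. Residues

For $0<x<1$, let $\mathrm{Geo}_d(x)$ be the distribution on $\{0,\dots,d-1\}$ in which $v$ has probability proportional to $x^v$. Suppose that $d$ divides $D$ and $u\sim\mathrm{Geo}_D(x)$. Since $x^{v+dq}=x^v(x^d)^q$, the residue $u\bmod d$ has distribution $\mathrm{Geo}_d(x)$ and is independent of $\lfloor u/d\rfloor$. It is therefore a factor of $u$.

The same holds for the untruncated geometric variable. Its entropy $\gamma(x)$ is continuous in $x$ and takes all positive values. The entropy of $\mathrm{Geo}_d(x)$ is $0$ for $d=1$, is at most $\gamma(x)$, and tends to $\gamma(x)$ as $d\to\infty$.

A *layer* is a collection $\Delta$ of nonempty subsets of $[k]$ that is closed under taking nonempty subsets. Assign distinct primes $p_F$ to its maximal members, and let

$$D:=\prod_F p_F,\qquad d_J:=\prod_{F\supseteq J}p_F .$$

Writing $d_i$ for $d_{\{i\}}$, we have $d_J=\gcd(d_i:i\in J)$. The entropy of $\mathrm{Geo}_{d_J}(x)$ is exactly $0$ for $J\notin\Delta$. For $J\in\Delta$, it is arbitrarily close to $\gamma(x)$ when the primes are large.

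### 3.2. Distinct Probabilities

We call a finite random variable *dissociated* if distinct events have distinct probabilities. Two functions of a dissociated variable that have the same distribution are equal.

**Lemma 1.** (a) If $x_1,\dots,x_m$ are algebraically independent and the variables $u_t\sim\mathrm{Geo}_{D_t}(x_t)$ are independent, then $(u_1,\dots,u_m)$ is dissociated.

(b) If $\omega$ is dissociated and $\mu\ge0$, there is a finite variable $z$, independent of $\omega$, such that $H(z)=\mu$ and $(\omega,z)$ is dissociated.

### 3.3. Full Construction

Take layers $\Delta_1,\dots,\Delta_m$, with integers $D_t$ and $d_{t,J}$ as above. Let $\omega$ consist of independent variables $u_t\sim\mathrm{Geo}_{D_t}(x_t)$ and of further independent finite variables $z_F$, indexed by subsets of $[k]$. Domain $i$ is the distribution of

$$a_i:=\big(i,\ (u_t\bmod d_{t,i})_{t\le m},\ (z_F)_{F\ni i}\big). \tag{2}$$

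The variable $\omega$ serves only the analysis. The domains themselves are unpaired.

**Lemma 2.** If $\omega$ is dissociated, the family in Eq. 2 is well-posed and tie-free, and its profile is

$$h(J)=\sum_{t} H\big(\mathrm{Geo}_{d_{t,J}}(x_t)\big)+\sum_{F\supseteq J}H(z_F). \tag{3}$$

Eq. 1 is the case of one layer, whose maximal members are the three pairs. There, $x=1/2$, and $\omega$ is dissociated by the uniqueness of finite binary expansions. The case $m=0$ is the intended model of domain arithmetic, with one independent variable per region.

## 4. Theoretical Analysis

We now state the results. The proofs are given in the appendix.

In a family with a Venn diagram, the profile satisfies inclusion–exclusion inequalities, such as

$$h(\{1,2\})+h(\{1,3\})\le h(\{1\})+h(\{1,2,3\}).$$

The first theorem shows that well-posedness implies no linear inequality beyond nonnegativity and monotonicity.

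**Theorem 1 (Intersection profiles).** A nonnegative function $h$ on the nonempty subsets of $[k]$ is the profile of a well-posed family if and only if, for all $J\subseteq K$:

- (M) $h(K)\le h(J)$.
- (E) If $h(K)=h(J)$, then $h(K\cup L)=h(J\cup L)$ for every $L$.

The family can always be chosen tie-free.

Condition (E) is vacuous for strictly decreasing functions. It also holds if the domains are indexed by a finite meet-semilattice and $h(J)=\rho(\bigwedge J)$, where $\rho$ is nonnegative and strictly increasing. Thus, every finite semilattice describes the intersections of some family, with any such choice of entropies.

The second theorem gives the cost for the learned representation. Let

$$w_k:=\binom{k-1}{\lfloor (k-1)/2\rfloor}.$$

For $k=2,3,4,5,6$, these numbers are $1,2,3,6,10$.

**Theorem 2 (Cost of a region code).**

(a) Every well-posed family has a complete region code with $R_i\le w_kH(a_i)$ for all $i$.

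(b) For all $\beta,\eta>0$, there is a well-posed, tie-free family with $\beta-\eta\le H(a_i)\le\beta$, in which every complete region code has

$$R_i\ge w_kH(a_i)-\eta\qquad\text{for all } i.$$

In the same family, every subfamily of at most $\lfloor k/2\rfloor+1$ domains has a complete region code with $R_i\le H(a_i)+\eta$.

The lower bound applies to arbitrary encoders, so no additional loss term can avoid it. One can instead insist on independent codes and give up completeness. The proof then shows that, if all the $E_{\uparrow J}$ are matched, some intersection of at least $\beta-\eta$ bits receives at most $\beta/w_k$ bits.

The examples in Thm. 2 contain many rare images. For three domains, rare images are unnecessary.

**Proposition 1.** For every integer $N\ge1$ and every $\eta>0$, there is a well-posed family of three domains with the following properties. The first domain has $8N+4$ images, the probabilities within each domain differ by a factor of at most $1+\eta$, and every complete region code has $R_1\ge 2H(a_1)-2$.

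The third theorem tells when domain arithmetic does work.

**Theorem 3 (Three domains decide).** A well-posed, tie-free family of $k\ge3$ domains has a Venn diagram if and only if every three of its domains have one.

Three cannot be replaced by two, by Eq. 1. The criterion also requires exact independence. For $k\ge4$, every triple in Thm. 2(b) has a complete code with arbitrarily small total correlation, while the whole family has nearly the largest possible cost.

Lastly, we allow nonzero losses. Approximate matching alone is a very weak constraint: two unrelated memoryless sources of different entropies approximately share the entire entropy rate of the smaller one [18]. We therefore impose approximate independence as well. Independence is also imposed as a constraint in [3].

An encoder $E$ is *$\delta$-admissible on $J$* if:

- The distributions of $E(a_i)$, $i\in J$, are pairwise within $\delta$ in total variation.
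- For each $i\in J$, there are a specific encoder $s_i$ and a decoder $G_i$ such that $\mathbb P[G_i(E(a_i),s_i(a_i))\ne a_i]\le\delta$ and $I(E(a_i);s_i(a_i))\le\delta$.

Let $\kappa_\delta(J)$ be the largest value of $H(E(a_i))$ over such $E$ and $i\in J$. This is defined for every family, and $\kappa_0=h$ for a well-posed one.

**Theorem 4 (Fixed tolerance).** Let $f\ge0$ satisfy (M), and let $\eta>0$. There are $\delta>0$ and $n_0$ such that, for every integer $n\ge n_0$, some family of $k$ finite domains satisfies

$$n(f(J)-\eta)\le\kappa_0(J)\le\kappa_\delta(J)\le n(f(J)+\eta)\qquad\text{for all }J.$$

In particular, let $f$ be the indicator of $|J|\le\lfloor k/2\rfloor+1$, so that $H(a_i)\le(1+\eta)n$. Consider any region code in which each $E_{\uparrow J}$ is $\delta$-admissible on $J$ and has entropy at least $\kappa_0(J)-\eta n$ on every domain of $J$. Then $R_i\ge w_k(1-(k+2)\eta)n$ for all $i$.

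The tolerance $\delta$ does not shrink as the entropy grows. It is obtained by compactness, and we give no explicit value. These families have ties, and we do not claim that they are well-posed.

## 5. Conclusions

The guarantee of independent shared and specific codes is special to two domains. For $k$ finite domains, even if every subfamily has an identifiable intersection, the entropies of the intersections can be any nonnegative, strictly decreasing function. The region codes may then have to repeat almost all of an image $w_k$ times, and never need more. For tie-free families of this kind, exact arithmetic on triples is necessary and sufficient for exact arithmetic on the whole family. We leave open whether the factor $w_k$ can be approached by nearly uniform domains when $k\ge4$.

## References

[1] S. Benaim, M. Khaitov, T. Galanti and L. Wolf. Domain intersection and domain difference. ICCV, 2019. arXiv:1908.11628.

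[2] O. Press, T. Galanti, S. Benaim and L. Wolf. Emerging disentanglement in auto-encoder based unsupervised image content transfer. ICLR, 2019.

[3] S. Shrestha and X. Fu. Content-style learning from unaligned domains: identifiability under unknown latent dimensions. ICLR, 2025.

[4] S. Timilsina, H.-S. Nguyen, S. Shrestha and X. Fu. Content-style identification via differential independence. arXiv:2605.17827, 2026.

[5] D. Yao, D. Xu, S. Lachapelle, S. Magliacane, P. Taslakian, G. Martius, J. von Kügelgen and F. Locatello. Multi-view causal representation learning with partial observability. ICLR, 2024.

[6] Y. Zheng, Z. Li, S. Fan, A. G. Wilson and K. Zhang. Diverse dictionary learning. arXiv:2604.17568, 2026.

[7] V. Rizou, P. Frossard and D. Thanou. RePercENT: scaling disentangled representation learning beyond two modalities. arXiv:2606.05109, 2026.

[8] P. Gács and J. Körner. Common information is far less than mutual information. Problems of Control and Information Theory 2, 1973.

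[9] J. Rauh, N. Bertschinger, E. Olbrich and J. Jost. Reconsidering unique information: towards a multivariate information decomposition. ISIT, 2014.

[10] A. Kolchinsky. A novel approach to multivariate redundancy and synergy. arXiv:1908.08642, 2019.

[11] A. Lyu, A. Clark and N. Raviv. Multivariate partial information decomposition: constructions, inconsistencies, and alternative measures. arXiv:2508.05530, 2025.

[12] P. Pudlák and J. Tůma. Every finite lattice can be embedded in a finite partition lattice. Algebra Universalis 10, 1980.

[13] M. Krasner and B. Ranulac. Sur une propriété des polynômes de la division du cercle. C. R. Acad. Sci. Paris 204, 1937.

[14] T. Nakayama and J. Hashimoto. On a problem of G. Birkhoff. Proc. Amer. Math. Soc. 1, 1950.

[15] J. Harding. Regularity in quantum logic. International Journal of Theoretical Physics 37, 1998.

[16] N. G. de Bruijn, C. van Ebbenhorst Tengbergen and D. Kruyswijk. On the set of divisors of a number. Nieuw Archief voor Wiskunde 23, 1951.

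[17] T. S. Han. Information-Spectrum Methods in Information Theory. Springer, 2003.

[18] L. Yu and V. Y. F. Tan. Asymptotic coupling and its applications in information theory. arXiv:1712.06804, 2017.

## A. Proofs of the Lemmas

**Proof of Lemma 1.** (a) Up to a common normalization, the probability of an event is a sum of distinct monomials in $x_1,\dots,x_m$. Different events give different polynomials, and hence different values.

(b) If $\mu=0$, take $z$ constant. Otherwise, fix $N\ge3$ with $\log N>\mu$. Let $\Sigma$ be the set of strictly positive probability vectors $q\in\mathbb R^N$ of entropy $\mu$. It is nonempty by continuity. It is a smooth manifold of dimension $N-2$, since the only critical point of entropy on the open simplex is the uniform vector.

Let $z\sim q$, and consider two distinct events for $(\omega,z)$. The difference of their probabilities is $\sum_v\alpha_vq_v$, where $\alpha_v$ is the difference of the probabilities of their sections at $z=v$. Some $\alpha_v$ is nonzero, since $\omega$ is dissociated. The solution set of $\sum_v\alpha_vq_v=0$, $\sum_vq_v=1$ is therefore empty or an affine space of dimension $N-2$.

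Suppose that this space contains a nonempty open subset of $\Sigma$. The dimensions agree, so that subset is open in the affine space and contains a segment. This contradicts the strict concavity of entropy. Hence, each pair of events excludes a closed, nowhere dense subset of $\Sigma$. Finitely many such sets cannot cover $\Sigma$. ∎

**Proof of Lemma 2.** Define

$$e_J:=\big((u_t\bmod d_{t,J})_{t\le m},\ (z_F)_{F\supseteq J}\big).$$

It can be computed from each $a_i$ with $i\in J$, so it is a matched encoder. Its entropy is given by Eq. 3. By Sec. 3.1, a complement in $a_i$ consists of the quotients $\lfloor (u_t\bmod d_{t,i})/d_{t,J}\rfloor$ and the variables $z_F$ with $i\in F$ and $F\not\supseteq J$.

Let $E$ be matched on $J$. For each value $v$, the events $\{E(a_i)=v\}$, $i\in J$, have equal probabilities, and so they coincide. Thus, all the $E(a_i)$ are one function $\Phi(\omega)$. Regard $u_t$ as an element of $\mathbb Z/D_t\mathbb Z$. Adding $d_{t,i}$ to $u_t$ leaves $a_i$ unchanged, and therefore leaves $\Phi$ unchanged. This holds for every $i\in J$, so $\Phi$ is invariant under adding their greatest common divisor $d_{t,J}$. Similarly, $\Phi$ does not depend on $z_F$ if some $i\in J$ lies outside $F$. Hence, $\Phi$ is a function of $e_J$.

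Finally, distinct values of $a_i$ define distinct events, so the family is tie-free. ∎

## B. Proof of Thm. 1

**Necessity.** Let $J\subseteq K$. Since $e_K$ is matched on $J$, we have $e_K=\phi\circ e_J$ on the domains of $J$. This gives (M).

If $h(J)=h(K)$, then $\phi$ is injective. On the domains of $J$, the encoder $e_{J\cup L}$ is a function of $e_J$, and hence equals $\psi\circ e_K$ for some $\psi$. Use $\psi\circ e_K$ on the domains of $K$, and $e_{J\cup L}$ on those of $L\setminus K$. The resulting encoder is matched on $K\cup L$ and has entropy $h(J\cup L)$. Therefore, $h(K\cup L)\ge h(J\cup L)$, and (M) gives equality.

**Sufficiency.** We first approximate $h$ by layers, and then correct the error with the variables $z_F$. To handle ties, define

$$\bar J:=\{i: h(J\cup\{i\})=h(J)\}.$$

By (E), $J\subseteq K$ implies $\bar J\subseteq\bar K$. Adding the elements of $\bar J$ one at a time gives $h(\bar J)=h(J)$. Together with (M), this gives $\bar{\bar J}=\bar J$. Call $F$ *closed* if $\bar F=F$. The set $[k]$ is closed, and $h$ is strictly decreasing on closed sets. For closed $F$, the conditions $J\subseteq F$ and $\bar J\subseteq F$ are equivalent.

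Let $c(J)$ count the closed sets $F\ne[k]$ that contain $J$, and put

$$f(J):=h(J)-h([k])-\theta\,c(J).$$

Fix $\theta>0$ small enough that $f$ is still decreasing on closed sets. Since $f(J)=f(\bar J)$ and $f([k])=0$, the function $f$ is nonnegative and satisfies (M). Its superlevel sets give a decomposition

$$f=\sum_{t=1}^m\beta_t\mathbf 1_{\Delta_t},\qquad\beta_t>0. \tag{4}$$

Each $\Delta_t$ is a layer that does not contain $[k]$, and its maximal members are closed.

Choose algebraically independent $x_t$ with $\gamma(x_t)$ close to $\beta_t$. This is possible because such tuples are dense. Then choose large primes. By Sec. 3.1, the function

$$\tilde f(J):=\sum_tH\big(\mathrm{Geo}_{d_{t,J}}(x_t)\big)$$

can be made arbitrarily close to $f$. It depends only on $\bar J$, and $\tilde f([k])=0$.

There are unique numbers $\mu_F$, indexed by the closed sets, such that

$$h(J)-\tilde f(J)=\sum_{F\text{ closed},\ F\supseteq J}\mu_F\qquad\text{for all }J.$$

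Indeed, the equations for closed $J$ form a triangular system with unit diagonal, and both sides depend only on $\bar J$. We have $\mu_{[k]}=h([k])\ge0$. If $\tilde f$ were equal to $f$, all the other $\mu_F$ would equal $\theta$. Hence, they are positive once $\tilde f$ is close enough to $f$.

Apply Lemma 1(a), and then apply Lemma 1(b) once for each closed $F$. This gives a dissociated $\omega$ with $H(z_F)=\mu_F$. Take the remaining $z_F$ constant. By Lemma 2, the resulting family is well-posed and tie-free, and its profile is exactly $h$. ∎

## C. Proofs of Thm. 2 and Prop. 1

A finite multiset of positive numbers is determined by its power sums $\tau\mapsto\sum_v v^\tau$, since distinct exponential functions are linearly independent. For a random variable $X$, write $M_X(\tau):=\sum_x\mathbb P[X=x]^\tau$. This function is multiplicative over independent variables.

**Lemma 3.** In a well-posed family, if $J\subseteq K$, then $e_K$ is a factor of $e_J$. Its complement can be taken to be the same function of $e_J$ on all domains of $J$.

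*Proof.* Write $e_K=\phi\circ e_J$, and fix $i\in J$. Let $s$ and $s'$ be complements of $e_J$ and $e_K$ in $a_i$. Condition on $e_K=v$. The conditional distribution of $a_i$ is a relabeling of the distribution of $s'$. It is also the product of the conditional distribution of $e_J$ with the distribution of $s$. Hence,

$$M_{e_J\mid e_K=v}(\tau)\,M_s(\tau)=M_{s'}(\tau).$$

The multiset of conditional probabilities of $e_J$ is therefore the same for every $v$. Order each fiber of $\phi$ by decreasing probability. The position of $e_J$ in its fiber is independent of $e_K$, and the two together determine $e_J$. This position is defined from $\phi$ and the common distribution of $e_J$, so its definition does not involve $i$. ∎

**Proof of Thm. 2(a).** Let $E_{[k]}:=e_{[k]}$. For every other $J$, choose $J^+\supsetneq J$ with $h(J^+)$ as large as possible. Let $E_J$ be the complement of $e_{J^+}$ in $e_J$ given by Lemma 3. Then

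$$H(E_J)=h(J)-h(J^+)\le h(J)-h(K)\qquad\text{for all }K\supsetneq J. \tag{5}$$

The tuple $E_{\uparrow J}$ is the same function of $e_J$ on all domains of $J$, so it is matched. It determines $e_J$ by downward induction, since it contains both $E_J$ and $E_{\uparrow J^+}$. The code is therefore complete.

The subsets of an $N$-element set can be partitioned into $\binom{N}{\lfloor N/2\rfloor}$ chains [16]. Hence, the sets that contain $i$ can be partitioned into $w_k$ chains. Along a chain $J_1\subsetneq\dots\subsetneq J_\ell$, Eq. 5 gives

$$\sum_{t=1}^\ell H(E_{J_t})\le\sum_{t<\ell}\big(h(J_t)-h(J_{t+1})\big)+h(J_\ell)=h(J_1)\le H(a_i).$$

Summing over the chains gives $R_i\le w_kH(a_i)$. ∎

**Proof of Thm. 2(b).** Every proper superset of $J$ contains some $J\cup\{j\}$ with $j\notin J$. By subadditivity, every region code satisfies, for $i\in J$,

$$H(E_J(a_i))\ge H(E_{\uparrow J}(a_i))-\sum_{j\notin J}H\big(E_{\uparrow(J\cup\{j\})}(a_i)\big). \tag{6}$$

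Let $r:=\lfloor k/2\rfloor+1$ and $\eta':=2^{-k}\eta$. Apply Lemma 2 to the single layer $\{J:|J|\le r\}$, with all $z_F$ constant. Choose a transcendental $x$ and large primes so that $\beta-\eta'\le h(J)\le\beta$ for $|J|\le r$. For $|J|>r$, we have $h(J)=0$.

For a complete code, Eq. 6 gives $H(E_J)\ge\beta-\eta'$ whenever $|J|=r$. Exactly $\binom{k-1}{r-1}=w_k$ such sets contain $i$. Hence,

$$R_i\ge w_k(\beta-\eta')\ge w_kH(a_i)-\eta.$$

For a subfamily $L$ with $|L|\le r$, use the code from part (a). Then $H(E_L)\le H(a_i)$, and every other code has entropy at most $\eta'$ by Eq. 5. Thus, $R_i\le H(a_i)+\eta$. ∎

For the remark following Thm. 2, note that matching alone forces $E_K$ to be constant on the domains of $K$ when $|K|>r$. If the codes are independent, the entropies of $E_{\uparrow J}(a_i)$, over the $w_k$ sets $J\ni i$ of size $r$, therefore sum to at most $\beta$.

**Proof of Prop. 1.** Take the union of the squares $[p,p+1]\times[q,q+1]$ over integers with $|p|+|q|\le N$. Its boundary is a single cycle of $8N+4$ unit edges, alternately horizontal and vertical. Choose algebraically independent $x,y$ close to $1$. Let $a_1$ be a vertex of the cycle, where $(p,q)$ has probability proportional to $x^py^q$. Let $a_2$ and $a_3$ be the horizontal and vertical edges at $a_1$. All three distributions tend to uniform as $x,y\to1$.

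The endpoints of every horizontal edge have probabilities in the ratio $1:x$. Thus, $a_2$ is a factor of $a_1$ with a binary complement, and the same holds for $a_3$.

As in Lemma 1(a), $a_1$ is dissociated. An encoder matched on $J$ is therefore a single function of $a_1$ that can be computed from each $a_i$, $i\in J$. If $J\supseteq\{2,3\}$, this function is constant along every edge, and hence on the whole cycle. The family is thus well-posed, with $e_{\{1,2\}}=a_2$, $e_{\{1,3\}}=a_3$, and both $e_{\{2,3\}}$ and $e_{\{1,2,3\}}$ constant. Eq. 6 gives

$$R_1\ge H(a_2)+H(a_3)\ge2H(a_1)-2. \qquad ∎$$

## D. Proof of Thm. 3

A Venn diagram restricts to any subfamily $L$: for each $K\subseteq L$, merge the codes $E_J$ with $J\cap L=K$. We prove the converse.

**From factors to sets.** For a variable $X$ whose values have distinct probabilities, identify each value with its probability divided by the largest probability. This gives a set $\langle X\rangle\subset(0,1]$ that contains $1$. For such sets, write $U=V_1\odot\dots\odot V_\ell$ if multiplication is a bijection from $V_1\times\dots\times V_\ell$ onto $U$. We use three facts.

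1. A representation of $X$ by independent variables $Y_1,\dots,Y_\ell$ gives $\langle X\rangle=\langle Y_1\rangle\odot\dots\odot\langle Y_\ell\rangle$, with $Y_t$ as the $t$-th component. Conversely, the components of any such decomposition of $\langle X\rangle$ are independent. Each takes the value $v$ with probability proportional to $v$.
2. If $V\odot W=V\odot W'$, then $W=W'$. This follows by dividing power sums.
3. Within one decomposition, the intersection of two subproducts is the subproduct over their common indices. Indeed, a subproduct consists of the elements whose other components equal $1$.

For $i\ne j$, the intersection $e_{\{i,j\}}$ and its complement give

$$\langle a_i\rangle=C_{ij}\odot S_{ij},\qquad C_{ij}=C_{ji}=\langle e_{\{i,j\}}\rangle.$$

**What a triple provides.** Let $i,j,l$ be distinct. Their Venn diagram gives a set $Z_K$ for each region $K$, which is the same in all domains of $K$. By facts 1 and 2,

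$$\langle a_i\rangle=Z_i\odot Z_{ij}\odot Z_{il}\odot Z_{ijl},\qquad C_{ij}=Z_{ij}\odot Z_{ijl},\qquad S_{ij}=Z_i\odot Z_{il},$$

and similarly for every permutation of the indices. By fact 3,

$$C_{ij}\cap C_{il}=Z_{ijl}=C_{ji}\cap C_{jl},\qquad C_{ij}\cap S_{il}=Z_{ij}=C_{ji}\cap S_{jl}. \tag{7}$$

Moreover, both $U=C_{ij}$ and $U=S_{ij}$ satisfy

$$U=(U\cap C_{il})\odot(U\cap S_{il}). \tag{8}$$

**The regions.** For $i\in J$, define

$$V_J:=\bigcap_{j\in J\setminus\{i\}}C_{ij}\ \cap\ \bigcap_{l\notin J}S_{il}.$$

This set does not depend on the choice of $i\in J$. To compare the choices $i$ and $j$, intersect the identities in Eq. 7 over all $l\ne i,j$, using the first for $l\in J$ and the second for $l\notin J$.

Fix $i$. Eq. 8 says that $U$ is a rectangle containing $1$ in the coordinates $C_{il}\odot S_{il}$. Intersections of such rectangles are again such rectangles. Hence, Eq. 8 holds for every intersection of sets $C_{ij}$ or $S_{ij}$ over indices $j\ne i,l$. We may therefore split along one unused index at a time, until all indices are used. Starting from $\langle a_i\rangle$, $C_{ij}$ and $S_{ij}$, we obtain

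$$\langle a_i\rangle=\bigodot_{J\ni i}V_J,\qquad C_{ij}=\bigodot_{J\supseteq\{i,j\}}V_J,\qquad S_{ij}=\bigodot_{J\ni i,\ J\not\ni j}V_J. \tag{9}$$

**The code.** Let $E_J(a_i)$ be the $V_J$-component of $a_i$. By fact 1, these components are independent and determine $a_i$, and the distribution of $E_J(a_i)$ is the same for all $i\in J$. Thus, $R_i=H(a_i)$, and every $E_{\uparrow J}$ is matched on $J$. In particular, its entropy is at most $h(J)$.

For the reverse inequality, fix $i\in J$. For each $j\in J\setminus\{i\}$, the variable $e_J(a_i)$ is a function of $e_{\{i,j\}}(a_i)$. By Eq. 9, it does not depend on any component $E_K(a_i)$ with $j\notin K$. The components range over a full product, so $e_J(a_i)$ depends only on those with $K\supseteq J$. Hence, $E_{\uparrow J}$ has entropy at least $h(J)$, and the code is a Venn diagram. ∎

## E. Proof of Thm. 4

**The domains.** Decompose $f$ into layers by its superlevel sets, as in Eq. 4. Choose positive numbers $\lambda_t$, close to $\beta_t$ and linearly independent over $\mathbb Q$. For each $J$, let $u_{t,J}\sim\mathrm{Geo}_{d_{t,J}}(1/2)$ be independent over $t$. Let $\pi_J$ be the distribution of $\sum_t\lambda_tu_{t,J}$, and let $g(J)$ be its mean. The mean of $\mathrm{Geo}_d(1/2)$ is $0$ for $d=1$ and tends to $1$ as $d\to\infty$. We can thus fix the $\lambda_t$ and the primes so that $|g(J)-f(J)|\le\eta/2$ for all $J$.

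An image of domain $i$ consists of $m$ independent words, tagged with $i$. The $t$-th word has length $u_{t,i}$. Its letters are independent and uniform in an alphabet of size $\lceil2^{n\lambda_t}\rceil$.

**Lower bound.** For $i\in J$, cut the $t$-th word after $u_{t,i}\bmod d_{t,J}$ letters. By Sec. 3.1, the prefixes are independent of the suffixes, and their distribution does not depend on $i$. Their entropy is at least $ng(J)$. Hence, $\kappa_0(J)\ge ng(J)$.

**Upper bound.** It suffices to prove that

$$\limsup \frac{H(E(a_i))}{n}\le g(J)\qquad (i\in J) \tag{10}$$

along every sequence with $n\to\infty$, $\delta\to0$ and $E$ being $\delta$-admissible on $J$. Indeed, if no $\delta$ and $n_0$ worked, we could choose violations with $\delta=1/\ell$ and $n\ge\ell$, and pass to a subsequence with fixed $J$ and $i$.

For a variable $X$, let $\imath(X):=-\log\mathbb P_X(X)$. By construction,

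$$\imath(a_i)=n\sum_t\lambda_tu_{t,i}+O(1),$$

uniformly over the images. The variables $Y_i:=\imath(E(a_i))/n$ and $Y_i':=\imath(s_i(a_i))/n$ lie between $0$ and $\imath(a_i)/n$, so they are uniformly bounded. Pass to a subsequence that attains the upper limit in Eq. 10, and along which every pair $(Y_i,Y_i')$, $i\in J$, converges in distribution.

We use an elementary estimate. If $P$ and $Q$ are within $\epsilon$ in total variation, then $\{P>2Q\}$ has $P$-probability at most $2\epsilon$, and $\{Q>2P\}$ has $P$-probability at most $\epsilon$. Outside these sets, $|\log P-\log Q|\le1$. The three constraints now have the following consequences.

- *Matching.* Couple $E(a_i)$ and $E(a_j)$ to agree with probability at least $1-\delta$. By the estimate, all the $Y_i$ have the same limit distribution $\nu$.
- *Independence.* By Pinsker's inequality, the distribution of $(E(a_i),s_i(a_i))$ is within $o(1)$ of the product of its marginals. Hence, the limit of $(Y_i,Y_i')$ is a product $\nu\otimes\nu_i$. By the estimate, $|\imath(E,s_i)-\imath(E)-\imath(s_i)|\le1$ with probability $1-o(1)$.
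- *Reconstruction.* Consider the event that $a_i$ has conditional probability below $1/2$ given its code $(E,s_i)$. For each code value, either this event implies a decoding error, or the conditional error probability exceeds $1/2$. The event thus has probability at most $2\delta$. Outside it, $0\le\imath(a_i)-\imath(E,s_i)\le1$.

Together, these give

$$\nu*\nu_i=\pi_{\{i\}}\qquad\text{for all }i\in J, \tag{11}$$

where $\nu$ and $\nu_i$ are distributions on $[0,\infty)$. By boundedness, $H(E(a_i))/n=\mathbb E Y_i$ converges to the mean of $\nu$. It remains to bound this mean.

Since $\pi_{\{i\}}$ has an atom at $0$, so do $\nu$ and $\nu_i$. Consequently, both are supported within the support of $\pi_{\{i\}}$. The map $v\mapsto\sum_t\lambda_tv_t$ is injective on $\mathbb Z^m$, so we may view them as distributions on the box $\prod_t\{0,\dots,d_{t,i}-1\}$. Define the polynomial

$$P(y):=\sum_v\nu(v)\prod_t(2y_t)^{v_t},$$

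and define $P_i$ from $\nu_i$ in the same way. After multiplying $P_i$ by a positive constant, Eq. 11 becomes

$$P\,P_i=\prod_t\frac{1-y_t^{d_{t,i}}}{1-y_t}.$$

Since $P(0)>0$, we obtain an identity of formal power series:

$$Q:=\frac1{P\prod_t(1-y_t)}=\frac{P_i}{\prod_t\big(1-y_t^{d_{t,i}}\big)}\qquad\text{for all }i\in J.$$

The polynomial $P_i$ has nonnegative coefficients and degree less than $d_{t,i}$ in $y_t$. Thus, the coefficients of $Q$ are nonnegative and have period $d_{t,i}$ in coordinate $t$. The series $Q$ does not depend on $i$, so its coefficients also have period $\gcd(d_{t,i}:i\in J)=d_{t,J}$ in that coordinate. Therefore, $Q=P_J/\prod_t(1-y_t^{d_{t,J}})$ for a polynomial $P_J$ with nonnegative coefficients, and

$$P\,P_J=\prod_t\frac{1-y_t^{d_{t,J}}}{1-y_t}.$$

Replacing $y_t$ by $y_t/2$ and normalizing gives $\nu*\nu_J=\pi_J$ for a distribution $\nu_J$ on $[0,\infty)$. The mean of $\nu$ is thus at most $g(J)$, which proves Eq. 10.

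**Region codes.** Let $f$ be the indicator of $|J|\le r$, where $r=\lfloor k/2\rfloor+1$. Then $H(a_i)=\kappa_0(\{i\})\le(1+\eta)n$. For $|J|=r$ and $i\in J$, the first term on the right of Eq. 6 is at least $(1-2\eta)n$, and each subtracted term is at most $\eta n$. Summing over the $w_k$ such sets that contain $i$ gives $R_i\ge w_k(1-(k+2)\eta)n$. ∎
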